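# Frequentist Inference with Nuisance Parameters: PSPACE-Completeness and the Limits of Hybrid Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulator-based analyses usually remove nuisance parameters by maximizing or averaging over them, first in the test statistic and again in its calibration. We ask whether any such hybrid recipe gives valid and nearly smallest confidence sets in every model. We work with finite models, randomized sets and a fixed confidence level, and measure size on average under the proposal distribution. With $2^k$ nuisance values, $O(k)$ nested hybrid steps suffice for any fixed accuracy, and order $k/\log k$ steps can be necessary. For simulators given as Boolean circuits, approximating the optimal size is PSPACE-complete, whereas an NP oracle suffices when there are no nuisance parameters. Finally, we construct a polynomial-time model in which Bayesian inference is trivial, the profile and marginal likelihoods are tractable, and exponentially small valid confidence sets exist. In this model no valid procedure of polynomial circuit size is noticeably better than ignoring the data, unless $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$. All lower bounds are worst-case statements.

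## 1 Introduction

A scientific simulator typically has a few parameters of interest $\phi$ and many nuisance parameters $\psi$. A confidence set $R(X)$ for $\phi$ is *valid* if

$$\mathbb P_{X|\phi,\psi}\big(\phi\in R(X)\big)\ge 1-\alpha\qquad\text{for all }(\phi,\psi).\tag{1}$$

Without nuisance parameters, there is a general way to obtain sets that are both valid and small. One computes a Bayes factor, calibrates it by simulation, and inverts the tests. Likelihood-free frequentist inference (LF2I), introduced by Dalmasso et al. [1], turns these steps into supervised learning problems.

With nuisance parameters, LF2I and much of particle physics rely on *hybrid* methods, which either profile or marginalize. As [1, Section 7] and [2] discuss, neither choice has a general finite-sample justification, and comparisons are made case by case. Calibrating at the worst nuisance value restores validity, but may destroy power. This leaves two questions.

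**i)** Is there a fixed combination of maximizing, averaging and simulating that is valid and nearly optimal in every model?

**ii)** If not, can a trained network of reasonable size do the job, given unlimited simulations and training time?

**Novelty and significance.** The answer to the first question is no. The answer to the second is also no, under a standard complexity assumption. In both cases we determine how much more is needed.

**i) Depth** (Section 4.1). Feeding the LF2I coverage diagnostics back into the proposal gives valid, nearly optimal sets after $O(k)$ rounds, where $2^k$ is the number of nuisance values. This is sharp up to a factor $\log k$. In some models every valid hybrid method of depth below order $k/\log k$ is almost powerless, although a valid test with power near one exists. No complexity assumption is needed here.

**ii) Complexity** (Section 4.2). Approximating the size of the best valid confidence set for a given simulator is PSPACE-complete. The problem is therefore as hard as solving a two-player game with polynomially many moves. Posterior sampling, and frequentist inference without nuisance parameters, need only an NP oracle.

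**iii) Amortization** (Section 4.3). For one fixed sequence of models, any valid and nontrivial procedure of polynomial circuit size would give polynomial-size circuits for all of PSPACE. In those models the posterior can be read off the data.

The difficulty of nuisance parameters is usually attributed to the supremum over $\psi$ in the calibration step. Our results identify a larger obstacle, which remains when that supremum is free: finding and representing a useful statistic. To our knowledge, this is the first determination of the computational complexity of optimal inference under (1). The upper bounds adapt known methods, and the main contribution is the lower bounds. Section 6.1 discusses earlier work, and all proofs are in the appendices.

## 2 Nuisance Parameters in a Traditional Setting

Throughout, $\alpha\in(0,1/2)$ is a fixed rational number. The parameter space $\Theta=\Phi\times\Psi$ and the sample space $\mathcal X$ are finite, and $k:=\log_2|\Psi|$. The variable $X$ is the whole data set, with likelihood $p(x|\theta)$. The proposal $\pi$ is uniform on $\Theta$ unless stated otherwise, and $m(x):=\sum_\theta\pi(\theta)p(x|\theta)$. We discard outcomes with $m(x)=0$.

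**Size and power.** A possibly randomized confidence set is described by its inclusion probabilities $\zeta(x,\phi):=\mathbb P(\phi\in R(x))$. Its relative expected size is

$$S(R):=\frac{\mathbb E_m|R(X)|}{|\Phi|}=\frac1{|\Phi|}\sum_{\phi}\mathbb E_m\,\zeta(X,\phi).$$

Let $S^*$ be the minimum of $S$ over valid procedures. The choice $\zeta\equiv1-\alpha$ ignores the data, is valid, and has size $1-\alpha$. Minimizing $S$ amounts to finding, for each $\phi$, the most powerful level-$\alpha$ test of the composite null $\{p(\cdot|\phi,\psi):\psi\in\Psi\}$ against $m$ [3].

**Profiling.** The method `h-ACORE` of [1] uses the profile likelihood ratio. It takes the critical value from simulations at the constrained maximum likelihood estimate of $\psi$.

**Marginalizing.** The method `h-BFF` uses the Bayes factor, or equivalently $\sum_\psi\pi(\psi|\phi)p(x|\phi,\psi)/m(x)$. It takes the critical value from simulations with $\psi\sim\pi(\cdot|\phi)$. When $\Psi$ is a single point, it attains $S^*$ by the Neyman–Pearson lemma.

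**Computation.** A *simulator circuit* is a Boolean circuit that maps bit strings $\phi,\psi$ and fair random bits to $X$. A *polynomial-time model* is a sequence of such circuits, the $n$th of which has $\Phi=\{0,1\}^n$ and can be written down in time polynomial in $n$.

The class $\mathsf{PSPACE}$ consists of the problems solvable in polynomial memory. It contains NP and can compute every $\#\mathsf P$ counting function. The class $\mathsf{P/poly}$ consists of the problems with polynomial-size circuits, and $\mathsf P^A/\mathsf{poly}$ allows these circuits to query an oracle $A$. The inclusion $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$ is widely believed to be false.

## 3 Hybrid Methods via Repeated Elimination

### 3.1 The Depth of a Hybrid Method

A hybrid method alternates between two kinds of step. It eliminates $\theta$ at fixed $x$, by a maximum or an average. It eliminates $x$ at fixed $\theta$, by an expectation or a quantile. The following definition retains everything that such steps could compute.

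Write $\{\!\{\cdot\}\!\}$ for a multiset. Let $c_0(x)$ be constant, let $c_0(\theta):=(\phi,\pi(\theta))$, and set

$$
\begin{aligned}
c_{s+1}(x)&:=\Big(c_s(x),\ \{\!\{(p(x|\theta),c_s(\theta)):\theta\in\Theta\}\!\}\Big),\\
c_{s+1}(\theta)&:=\Big(c_s(\theta),\ \{\!\{(p(x|\theta),c_s(x)):x\in\mathcal X\}\!\}\Big).
\end{aligned}
$$

A procedure is a **hybrid method of depth $t$** if $\zeta(x,\phi)$ is a function of $c_t(x)$ and $\phi$. This function is unrestricted and may depend on the model. By induction, any quantity built from the likelihood and the proposal by pointwise operations and $t$ nested eliminations is a function of $p(x|\theta)$, $c_t(x)$, $c_t(\theta)$ and the value under test.

With exact likelihoods, and with ties among maximizers broken uniformly at random, the familiar methods have small depth.

- Profile and marginal likelihood ratios are functions of $c_1(x)$. Comparing them with any data-independent cutoff has depth 1. This covers `h-BFF` and calibration at the worst nuisance value.
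- The law of either statistic under $\theta$ is a function of $c_2(\theta)$. Hence `h-ACORE` and posterior predictive p-values have depth 3. So does the Berger–Boos method [4] with a likelihood ratio region for $\psi$.
- Each further bootstrap iteration [5] adds 2 to the depth.

The definition excludes statistics tailored to the labels of the outcomes or of the nuisance values. The computational bounds in Sections 4.2 and 4.3 do not have this restriction.

### 3.2 Feeding the Diagnostics Back into the Proposal

The diagnostics branch of LF2I estimates miscoverage as a function of $\theta$. Algorithm 1 uses the exact version of this function to move the proposal toward nuisance values that are undercovered.

> **Algorithm 1.** Iterated `h-BFF` at a tested value $\phi$.
>
> **Input:** number of rounds $T$; accuracy $\epsilon\in(0,1]$.
>
> 1. Set $w_1(\psi)\leftarrow\pi(\psi|\phi)$.
> 2. For $s=1,\dots,T$:
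>    - *Statistic.* Form the mixture $p_s(x)\propto\sum_\psi w_s(\psi)p(x|\phi,\psi)$ and the ratio $p_s/m$.
>    - *Calibration.* Let $\delta_s(x)\in[0,1]$ be the test that rejects for small $p_s/m$ and has size exactly $\alpha$ under $p_s$.
>    - *Diagnostics.* Compute $r_s(\psi)\leftarrow\mathbb E_{\phi,\psi}\,\delta_s(X)$.
>    - *Update.* Set $w_{s+1}(\psi)\leftarrow w_s(\psi)\,(1+\epsilon r_s(\psi))$.
> 3. **Return** $\zeta(x,\phi)=1-\frac{1}{(1+\epsilon)T}\sum_{s=1}^T\delta_s(x)$.

## 4 Theoretical Guarantees and Limits

### 4.1 How Many Hybrid Steps Are Needed

We first record what iteration achieves.

**Theorem 1.** *For any finite model and any proposal with full support, Algorithm 1 is a hybrid method of depth $2T-1$ with $S(R)\le S^*+\epsilon$. For each $\phi$, the set of $\psi$ at which its coverage is below $1-\alpha$ has $\pi(\cdot|\phi)$-probability at most $\exp(-\alpha\epsilon^2T/3)$. In particular, for the uniform proposal it is valid once $T>3k/(\alpha\epsilon^2)$.*

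The next theorem shows that the dependence on $k$ is nearly optimal, even if we only ask for nontrivial power.

**Theorem 2.** *For every $\eta\in(0,1)$ there is a constant $C=C(\alpha,\eta)$ with the following property. For each integer $t\ge2$, there is a finite model with $\Phi=\{0,1\}$ and $k\le Ct\log t$, whose data are uniform when $\phi=1$, such that:*

1. *some valid procedure excludes $\phi=0$ with probability at least $1-\eta$ when $\phi=1$;*
2. *every valid hybrid method $R$ of depth less than $t$ does so with probability at most $\alpha+\eta$, and satisfies $S(R)\ge S^*+\frac14-\frac{\alpha+\eta}2$.*

Thus, for small fixed $\epsilon$, the depth needed to reach size $S^*+\epsilon$ in all models lies between constant multiples of $k/\log k$ and $k$.

### 4.2 The Complexity of Optimal Confidence Sets

We now allow arbitrary algorithms. Posterior sampling for a simulator circuit is possible in randomized polynomial time with an NP oracle [6]. The same resources suffice for frequentist inference without nuisance parameters.

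**Proposition 1.** *Suppose $|\Psi|=1$. Given a simulator circuit and $\epsilon>0$, a randomized algorithm with an NP oracle decides membership in a valid confidence set with $S(R)\le S^*+\epsilon$. Its running time is polynomial in the circuit size and $1/\epsilon$.*

Nuisance parameters move the problem to PSPACE.

**Theorem 3 (PSPACE-completeness).**

1. *Given a simulator circuit and $\epsilon>0$, one can compute $S^*$ within $\epsilon$, and the inclusion probabilities of a valid procedure with $S(R)\le S^*+\epsilon$, in space polynomial in the circuit size and $1/\epsilon$.*
2. *Given a simulator circuit with $\Phi=\{0,1\}^n$, it is PSPACE-hard to distinguish*
$$S^*\le 3\cdot2^{-n}\qquad\text{from}\qquad S^*\ge1-\alpha-2^{-n}.$$

The two cases in part 2 are extreme. In the first, a valid set contains at most three of the $2^n$ candidates on average. In the second, the data are essentially useless.

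### 4.3 Limits of Amortization

Theorem 3 concerns algorithms that must handle any simulator. Amortized inference instead trains on one simulator and then deploys the result. We model the deployed procedure as a randomized circuit that takes $(x,\phi)$ and decides whether $\phi\in R(x)$. This includes finite-precision neural statistics with neural critical values. We place no restriction on how the circuit was found.

**Theorem 4.** *There is a polynomial-time model with the following properties.*

1. *The likelihood, its maximum over $\psi$ and its average over $\psi$ are exactly computable in polynomial time. For every $x$, the posterior of $\phi$ gives mass at least $1-2^{-n}$ to the first $n$ bits of $x$.*
2. *For all large $n$, $S^*\le 2^{1-n/2}$.*
3. *Suppose that, for some $c>0$ and all large $n$, a valid procedure with $S(R)\le1-\alpha-n^{-c}$ has a randomized circuit of size polynomial in $n$. Then $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$. If the circuits may query an oracle $A$, then $\mathsf{PSPACE}\subseteq\mathsf P^A/\mathsf{poly}$.*

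The oracle may, for example, perform exact maximization or integration of polynomial-time functions. Such subroutines do not rescue the procedure unless they already let small circuits solve all of PSPACE.

## 5 Examples

### 5.1 Noisy Integer Locations: A Pivot That Shallow Hybrids Miss

Large depth is needed even in an elementary model with one nuisance parameter per object. Fix $t\ge3$ and observe independent $X_1,\dots,X_N$. Under $\phi=0$,

$$X_l=\psi_l+\mathrm{Ber}(1/2),\qquad\psi_l\in\{0,\dots,2t-1\}.$$

Under $\phi=1$, each $X_l$ is uniform on $\{0,\dots,2t\}$.

**Proposition 2.** *The statistic $\sum_l(-1)^{X_l}$ is a pivot under $\phi=0$. It gives a test whose two error probabilities are at most $\exp(-N/(8(2t+1)^2))$. For every $N$, every valid hybrid test of $\phi=0$ with depth at most $t-2$ has power at most $\alpha$.*

Taking $N$ to be a large multiple of $t^2$ gives a model with $N$ nuisance parameters that requires depth of order $\sqrt N$.

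### 5.2 A Simulator That Encodes a Quantified Formula

Theorems 3 and 4 rest on the following construction. Let $H$ be a closed quantified Boolean formula in $d$ variables, in prenex conjunctive normal form. Deciding whether $H$ is true is PSPACE-complete [7].

Let $L$ be the least power of two exceeding $d(d+1)$, and let $\mathbb F$ be the field with $q:=8L$ elements. Write $z^{j\leftarrow\rho}$ for $z\in\mathbb F^d$ with its $j$th coordinate replaced by $\rho$. After a harmless normalization of $H$, the standard arithmetization [8–10], recalled in Appendix C, gives polynomials $f_0,\dots,f_{L-1}$ on $\mathbb F^d$ such that:

- **(A1)** each $f_i$ has degree at most 3 in each variable;
- **(A2)** $f_0$ is the constant 1 if $H$ is true and 0 otherwise, and $f_{L-1}$ is computable in polynomial time;
- **(A3)** for $i<L-1$, there are an explicit index $j=j(i)$ and an explicit operation $O_i$ with
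$$f_i(z)=O_i\big(z_j,\ f_{i+1}(z^{j\leftarrow0}),\ f_{i+1}(z^{j\leftarrow1})\big).$$

Outcomes are triples $(i,z,v)$ in $\mathcal W:=\{0,\dots,L-1\}\times\mathbb F^d\times\mathbb F$. We call $i$ the *level*, and we call the triple *correct* if $v=f_i(z)$. A nuisance value is a triple $\omega=(i,z,g)$, where $g$ is a univariate polynomial over $\mathbb F$ of degree at most 3.

> **Algorithm 2.** Sample from $Q_{H,\omega}$, for $\omega=(i,z,g)$.
>
> 1. If $i<L-1$, set $a\leftarrow O_i(z_{j(i)},g(0),g(1))$. Otherwise set $a\leftarrow f_{L-1}(z)$.
> 2. Draw $v$ and $\rho$ independently and uniformly from $\mathbb F$.
> 3. If $v\ne a$, **return** $(i,z,v)$.
> 4. If $v=a$, **return** $(i+1,\,z^{j(i)\leftarrow\rho},\,g(\rho))$ when $i<L-1$, and $(0,z,1)$ when $i=L-1$.

The simulator runs in polynomial time because the only $f_i$ it evaluates is $f_{L-1}$.

**Lemma 1.** *Let $U$ be uniform on $\mathcal W$. If $H$ is true, then $U$ is a mixture of the distributions $Q_{H,\omega}$. If $H$ is false, then the score*
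$$\sigma(i,z,v):=\mathbb I\big(v=f_i(z)\big)+q^{-1}\,\mathbb I(i=L-1)$$
*satisfies*
$$\mathbb E_U\,\sigma=\frac1q+\frac8{q^2},\qquad\max_\omega\mathbb E_{Q_{H,\omega}}\sigma\le\frac1q+\frac4{q^2}.$$

So uniform noise can be told apart from the composite null exactly when $H$ is false.

## 6 Conclusions and Discussion

**Profiling or marginalizing.** Neither is adequate in general, and neither is any combination of bounded depth. Coverage diagnostics alone cannot reveal the failure, since the methods in Theorem 2 are valid. What they lose is power.

**Bayesian and frequentist inference.** Theorem 1 interpolates between the two. One round gives coverage on average over $\psi$. At fixed accuracy, $O(\log(1/\eta))$ rounds give coverage outside a set of nuisance values with prior mass $\eta$. Our hard models exploit the requirement to cover nuisance values of exponentially small prior mass.

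**Smoothness.** Smooth dependence on $\psi$ does not remove the computational hardness. Let $\psi$ be uniform on $[0,1]^k$, and let the simulator first draw independent bits with means $\psi_1,\dots,\psi_k$. Coverage is then multilinear in $\psi$, so the valid procedures are unchanged. The marginal $m$ is unchanged as well.

**Scope.** The hard models are constructed for the purpose. They do not conflict with the accuracy of hybrid methods in regular problems with few nuisance parameters [2]. They show that any general guarantee must use structure beyond a tractable likelihood and an easy posterior. Identifying that structure remains open, as does closing the factor $\log k$ between Theorems 1 and 2.

### 6.1 Related Work

**Hybrid methods and LF2I.** Hybrid resampling is studied in [11] and used in neutrino physics in [12]. Valid calibration of a given statistic by maximization appears in [4, 13], and its simulation cost is analyzed in [14]. Normalizing flows are used to handle nuisance parameters in [15]. Optimality of calibrated posterior sets without nuisance parameters goes back to [3] and is developed for LF2I in [16]. Our lower bounds range over the statistic as well as its calibration.

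**Least favorable distributions.** Testing a composite null is a linear program [17]. Iterative reweighting of the null is used in [18], and mirror descent versions are analyzed in [19]. Theorem 1 is the multiplicative weights argument [20] in this setting, and we claim no novelty for that idea.

**Locality.** The recursion in Section 3.1 is color refinement on a weighted bipartite graph. The graph behind Theorem 2 adapts an idea of Kuhn, Moscibroda and Wattenhofer [21] from distributed computing: geometrically growing degrees make a large independent set look locally like a much smaller set of its neighbors.

**Interactive proofs.** The arithmetization is due to Lund, Fortnow, Karloff and Nisan [8], Shamir [9] and Shen [10]. The closest precedent we know for Theorem 3 is the characterization of PSPACE by two-prover non-signaling proofs [22, 23], which also passes through an exponentially large linear program. The additional step here is line 3 of Algorithm 2. It fills in all the incorrect triples, so that the alternative becomes a known distribution.

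There is also a consequence outside statistics. Deciding whether a quantum channel can output a state close to the totally mixed one has a two-message quantum interactive proof [24]. Lemma 1, repeated independently as in Appendix C, makes that problem PSPACE-hard already for classical channels. With [25], this gives $\mathsf{QIP}(2)=\mathsf{PSPACE}$. We do not use this consequence and make no claim of priority for it.

## Appendix A: Analysis of Algorithm 1

**Proof of Theorem 1.** Fix $\phi$. By induction, $w_s(\psi)$ is a function of $c_{2s-2}(\phi,\psi)$, the test $\delta_s(x)$ is a function of $c_{2s-1}(x)$, and $r_s(\psi)$ is a function of $c_{2s}(\phi,\psi)$. Here we use that normalizing constants and cutoffs depend only on the model, $\phi$ and $s$. This gives the depth.

Let $\zeta^*$ be an optimal valid procedure, and put $\delta^*:=1-\zeta^*(\cdot,\phi)$. This test has level $\alpha$ under every mixture $p_s$. The Neyman–Pearson lemma therefore gives $\mathbb E_m\delta_s\ge\mathbb E_m\delta^*$, and so

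$$\mathbb E_m\zeta(X,\phi)\le1-\frac{\mathbb E_m\delta^*}{1+\epsilon}\le\mathbb E_m\zeta^*(X,\phi)+\epsilon.$$

Averaging over $\phi$ gives the size bound.

Calibration ensures $\sum_\psi w_sr_s=\alpha\sum_\psi w_s$. Hence $\sum_\psi w_{T+1}=(1+\epsilon\alpha)^T\le e^{\epsilon\alpha T}$. If coverage fails at $\psi$, then $\sum_sr_s(\psi)>(1+\epsilon)\alpha T$. Since $1+\epsilon r\ge(1+\epsilon)^r$ for $r\in[0,1]$, such a $\psi$ has

$$w_{T+1}(\psi)\ge\pi(\psi|\phi)\,(1+\epsilon)^{(1+\epsilon)\alpha T}.$$

The total $\pi(\cdot|\phi)$-mass of these values is therefore at most

$$\exp\big(-\alpha T[(1+\epsilon)\log(1+\epsilon)-\epsilon]\big)\le\exp(-\alpha\epsilon^2T/3).$$

For the uniform proposal, a set of mass less than $2^{-k}$ is empty. ∎

## Appendix B: Lower Bounds on Depth

A graph $(V,E)$ and an integer $N$ define a *graph model* with $\mathcal X=V^N$ and $\Psi=E^N$. Under $\phi=0$, the $X_l$ are independent, and $X_l$ is a uniformly chosen endpoint of the edge $\psi_l$. Under $\phi=1$, $X$ is uniform on $V^N$.

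**Lemma 2.** *Let $\mathcal P_0,\dots,\mathcal P_u$ be successively finer partitions of $V$. Suppose that, for each $s<u$, vertices in the same block of $\mathcal P_{s+1}$ have equally many neighbors in each block of $\mathcal P_s$. Then, for $s\le u$, the value $c_s(x)$ depends only on the $\mathcal P_s$-blocks of $x_1,\dots,x_N$.*

**Proof.** Call the unordered pair of $\mathcal P_s$-blocks of an edge's endpoints its $s$-type. We prove the claim by induction, together with two others: $c_s(0,\psi)$ depends only on the $s$-types of $\psi_1,\dots,\psi_N$, and $c_s(1,\psi)$ is constant. All three hold for $s=0$.

In each multiset defining $c_{s+1}$, the entries with zero likelihood are determined by those with positive likelihood, because the full multiset of $c_s$-values is fixed. It suffices to consider the positive entries.

For $\theta=(0,\psi)$, these are the $2^N$ choices of endpoints, each with likelihood $2^{-N}$. Their $c_s$-values are determined by the $s$-types of the edges. For $\theta=(1,\psi)$, nothing depends on $\psi$.

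For $x$, the entries with $\phi=1$ do not depend on $x$. The positive entries with $\phi=0$ have likelihood $2^{-N}$ and correspond to choosing one edge at each $x_l$. The number of edges at $x_l$ of each $s$-type is determined by the $\mathcal P_{s+1}$-block of $x_l$. This completes the induction. ∎

**Proof of Theorem 2.** Put

$$N=\lceil\log_2(1/\alpha)\rceil,\quad\beta=\lceil Nt/\eta\rceil,\quad B=\beta+t,\quad a_j=B^{j-1},\quad\Delta=\sum_{j=1}^ta_j,\quad M=2B^t.$$

Take disjoint vertex classes $C_0,\dots,C_t$, with $|C_0|=\beta M$ and $|C_j|=M$ for $j\ge1$. Split $C_0$ into $\beta$ groups of size $M$, and regard each other class as one group.

Whenever $i\le j-2$, and also for $(i,j)=(0,1)$, join each group of $C_i$ to $C_j$ by an $a_j$-regular bipartite graph. Every vertex of $C_0$ now has degree $\Delta$.

For $1\le j<t$, all vertices of $C_j$ have the same degree. It is at most

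$$Ba_j+\sum_{l\ge j+2}a_l=\sum_{l\ge j+1}a_l\le\Delta.$$

Add a regular graph inside each such $C_j$ to raise the degree to $\Delta$. This is possible because $M$ is even and $M>\Delta$. There are no edges inside $C_0$. The resulting graph model has

$$k\le2N\log_2(BM)\le Ct\log t.$$

*Part 1.* Always include $\phi=1$, and exclude $\phi=0$ exactly when $X\in C_0^N$. Each edge has at most one endpoint in $C_0$, so under $\phi=0$ this event has probability at most $2^{-N}\le\alpha$. Under $\phi=1$ it has probability $(\beta/B)^N\ge1-Nt/B\ge1-\eta$.

*Part 2.* For $0\le s\le t-1$, let $\mathcal P_s$ consist of the block $C_0\cup\dots\cup C_{t-s}$ and the separate classes $C_j$ with $j>t-s$. Vertices in one class have equally many neighbors in every class. Moreover, each vertex of $C_0\cup\dots\cup C_{t-s-1}$ has degree $\Delta$, and has exactly $a_j$ neighbors in $C_j$ for every $j>t-s$. Hence Lemma 2 applies, and $c_{t-1}$ is constant on $(C_0\cup C_1)^N$.

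A method of depth less than $t$ therefore excludes $\phi=0$ with the same probability at all points of $(C_0\cup C_1)^N$. Choosing each $\psi_l$ to be an edge between $C_0$ and $C_1$ gives a null distribution supported on that set. Validity forces the common probability to be at most $\alpha$. The set has probability at least $1-\eta$ under $\phi=1$, so the power is at most $\alpha+\eta$.

Finally, $m$ gives weight $1/2$ to each value of $\phi$. Thus $\mathbb E_m\zeta(X,0)\ge1-\alpha-\eta/2$, whereas the test in part 1 gives at most $(1+\eta)/2$. Substituting that test at $\phi=0$ preserves validity and lowers $S$ by at least $\frac14-\frac{\alpha+\eta}2$. ∎

**Proof of Proposition 2.** Under $\phi=0$, the signs $(-1)^{X_l}$ are independent and fair. Under $\phi=1$ they have mean $1/(2t+1)$. Thresholding their average halfway between the two means gives the error bound, by Hoeffding's inequality.

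The example is the graph model of the path on $\{0,\dots,2t\}$. Let $\mathcal P_s$ partition the vertices $v$ by the value of $\min(v,\,2t-v,\,s)$. These partitions satisfy the condition of Lemma 2.

Choose an even $s\in\{t-2,t-1\}$. Give weight $4/(2t+1)$ to each of the edges $\{0,1\},\{2,3\},\dots,\{s-2,s-1\}$. Give the remaining weight to $\{t-1,t\}$, which lies in the central block. Under this mixture, each noncentral block of $\mathcal P_s$ has probability $2/(2t+1)$, exactly as under $\phi=1$.

Drawing the $\psi_l$ independently from this mixture gives $c_s(X)$ the same law as under $\phi=1$. A valid test based on $c_s(X)$ thus has power at most $\alpha$. ∎

## Appendix C: Computational Lower Bounds

**Arithmetization.** We may assume that each variable of $H$ occurs at most three times. To arrange this, replace the occurrences of a variable $y$ by fresh variables $y_1,\dots,y_r$, quantified existentially and innermost. Then add the clauses $y\to y_1,\ y_1\to y_2,\ \dots,\ y_r\to y$. The number $d$ in Section 5.2 counts variables after this step, in the order of their quantifiers.

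Represent literals by $z_j$ or $1-z_j$, and represent a clause by $1-\prod(1-\text{literal})$. Let $f_{L-1}$ be the product over all clauses. It has degree at most 3 in each variable and agrees with the quantifier-free part of $H$ on $\{0,1\}^d$. The operations $O_i(z_j,b_0,b_1)$ are of three kinds:

$$\text{linearize: }(1-z_j)b_0+z_jb_1,\qquad\forall:\ b_0b_1,\qquad\exists:\ 1-(1-b_0)(1-b_1).$$

Starting from $f_{L-1}$, for $j=d,\dots,1$, linearize each of the $d$ variables and then apply the quantifier of variable $j$. Pad the list with further linearizations until it has $L-1$ operations. This defines $f_{L-2},\dots,f_0$ through (A3).

Linearization preserves Boolean values, makes the degree in its own variable at most 1, and does not increase the other degrees. Each quantifier acts on a multilinear polynomial, so its output has degree at most 2 in each variable. A quantified variable never reappears. This proves (A1) and (A2).

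**Proof of Lemma 1.** For $i<L-1$, let $g_{i,z}(\rho):=f_{i+1}(z^{j(i)\leftarrow\rho})$. This polynomial has degree at most 3. By (A3), the choice $g=g_{i,z}$ gives $a=f_i(z)$.

Suppose $H$ is true. Draw $(i,z)$ uniformly and take $g=g_{i,z}$, with $g=0$ when $i=L-1$. Then $a=f_i(z)$ at every level. Line 3 of Algorithm 2 returns only incorrect triples, each with probability $1/(Lq^{d+1})$.

Line 4 is reached with probability $1/q$, independently of $(i,z,\rho)$. Its output has uniform first two components, and is correct. At level 0, correctness holds because $f_0\equiv1$. Each correct triple therefore also has probability $1/(Lq^{d+1})$, and the mixture equals $U$.

Now suppose $H$ is false. We have $\mathbb E_U\sigma=1/q+1/(qL)=1/q+8/q^2$. For $\omega=(i,z,g)$ with $i<L-1$,

$$Q_{H,\omega}(\text{correct})=\frac1q\,\mathbb I\big(a\ne f_i(z)\big)+\frac1q\,\mathbb P_\rho\big(g(\rho)=g_{i,z}(\rho)\big).$$

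If $g=g_{i,z}$, this equals $1/q$. Otherwise the two polynomials agree at no more than three points, so it is at most $1/q+3/q^2$. Level $L-1$ can be reached only through line 4, so the second term of $\sigma$ adds at most $1/q^2$.

For $i=L-1$, line 3 returns an incorrect triple. So does line 4, because $f_0\equiv0$. In this case the expected score is at most $1/q$. ∎

The next lemma attaches one formula to each value of the parameter of interest.

**Lemma 3.** *Let $2^{-n}\le\alpha$, and suppose a circuit maps each $\phi\in\{0,1\}^n$ to a closed quantified formula $H_\phi$. In time polynomial in $n$ and the size of this circuit, one can construct a simulator circuit that has the properties in part 1 of Theorem 4 and satisfies:*

- *(a) if $H_\phi$ is true, every valid procedure has $\mathbb P_{\mathrm{unif}}(\phi\in R(X))\ge1-\alpha$, where $\mathbb P_{\mathrm{unif}}$ means that $X$ is uniform on $\mathcal X$;*
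- *(b) some valid procedure has $\mathbb P_m(\phi\in R(X))\le3\cdot2^{-n}$ for every $\phi$ with $H_\phi$ false;*
- *(c) $m$ is within $2^{-n}$ of uniform in total variation.*

**Proof.** Normalize the formulas and pad them to a common number of variables, so that they share $\mathcal W$ and $q$. Put

$$N=nq^4,\qquad\mathcal X=\{0,1\}^n\times\mathcal W^N,\qquad\kappa=n+1+\log_2|\mathcal X|.$$

The nuisance parameter is $\psi=(e,y,\omega_1,\dots,\omega_N)$, with $e\in\{0,1\}^\kappa$ and $y\in\{0,1\}^n$. The data $X=(Y,W_1,\dots,W_N)$ are generated as follows.

- If $e\ne0$, then $Y=\phi$ and the $W_l$ are independent and uniform.
- If $e=0$, then $Y=y$ and $W_l\sim Q_{H_\phi,\omega_l}$ independently.

All the sets involved have cardinality a power of two, so fair bits implement this simulator exactly.

Given $e\ne0$, the prior predictive law of $X$ is uniform. Since $\pi(e=0)=2^{-\kappa}$, this proves (c) and gives $m(x)\ge1/(2|\mathcal X|)$. Consequently,

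$$\pi(\phi\ne Y\mid x)\le\frac{2^{-\kappa}}{m(x)}\le2^{-n}.$$

For each $w\in\mathcal W$, at most $(q+1)q^4$ values of $\omega$ have $Q_{H_\phi,\omega}(w)>0$, and they can be listed in polynomial time. Within each of the cases $e=0$ and $e\neq0$, the likelihood factors over $l$. Its maximum and its average over $\psi$ are therefore computable in polynomial time.

If $H_\phi$ is true, take $e=0$, draw $y$ uniformly, and draw the $\omega_l$ independently from the mixture in Lemma 1. Then $X$ is uniform. Averaging (1) over this distribution of $\psi$ proves (a).

For (b), let $R(X)$ contain $Y$ and every $\phi$ with $H_\phi$ true. Include any other $\phi$ exactly when

$$\frac1N\sum_{l=1}^N\sigma_\phi(W_l)\le\frac1q+\frac6{q^2},\tag{2}$$

where $\sigma_\phi\in[0,2]$ is the score of Lemma 1 for $H_\phi$. Coverage equals one unless $e=0$ and $H_\phi$ is false. In that case, Hoeffding's inequality bounds the miscoverage by $\exp(-2N/q^4)\le2^{-n}\le\alpha$. Hence $R$ is valid.

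If $H_\phi$ is false and $X$ is uniform, the same inequality bounds the probability of (2) by $2^{-n}$. The event $Y=\phi$ has probability $2^{-n}$. Adding the error in (c) proves (b). ∎

**Proof of Theorem 3, part 2.** Given a formula $H$, let $n$ be at least its length and large enough that $2^{-n}\le\alpha/4$. Apply Lemma 3 with $H_\phi=H$ for all $\phi$. If $H$ is true, (a) and (c) give $S^*\ge1-\alpha-2^{-n}$. If $H$ is false, (b) gives $S^*\le3\cdot2^{-n}$. ∎

For Theorem 4 we use the pseudorandom generator of Babai, Fortnow, Nisan and Wigderson [26], in the relativized form recorded by Allender et al. [27]. We pad its seed to length $\lfloor n/2\rfloor$.

**Fact.** *For every language $\Lambda\in\mathsf{PSPACE}$ there are maps $G_n:\{0,1\}^{\lfloor n/2\rfloor}\to\{0,1\}^n$, uniformly computable in polynomial space, with the following property. Suppose a set $D$ of strings satisfies*
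$$\big|\mathbb P(G_n(\xi)\in D)-\mathbb P(\xi'\in D)\big|\ge n^{-c}$$
*for some $c>0$ and all large $n$, where $\xi$ and $\xi'$ are uniform strings of lengths $\lfloor n/2\rfloor$ and $n$. Then $\Lambda\in\mathsf P^D/\mathsf{poly}$.*

**Proof of Theorem 4.** Apply the Fact to a PSPACE-complete language $\Lambda$. Membership in the range of $G_n$ is decidable in polynomial space by trying all seeds. By [7], there is a polynomial-time map $\phi\mapsto H_\phi$ such that $H_\phi$ is true exactly when $\phi$ lies in this range.

Lemma 3 now gives a polynomial-time model satisfying part 1. By (b),

$$S^*\le2^{-n/2}+3\cdot2^{-n},$$

which proves part 2.

Let $R$ be as in part 3. Consider the randomized circuit that, on input $\phi$, draws $X$ uniformly and accepts if $\phi\in R(X)$. By (a), it accepts every point in the range of $G_n$ with probability at least $1-\alpha$. By (c), it accepts a uniform $\phi$ with probability at most $1-\alpha-n^{-c}+2^{-n}$.

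For large $n$, some fixed choice of its random bits therefore distinguishes $G_n(\xi)$ from $\xi'$ with advantage at least $n^{-c-1}$. The resulting deterministic circuits define a set $D\in\mathsf P^A/\mathsf{poly}$. The Fact gives $\Lambda\in\mathsf P^A/\mathsf{poly}$, and completeness extends this to all of PSPACE. The case without an oracle is $A=\emptyset$. ∎

## Appendix D: Additional Proofs

**Proof of Theorem 3, part 1.** We may assume that $1/\epsilon$ is a power of two. Let $b$ be the least integer with $2^{-b}\le\alpha\epsilon/2$. Run Algorithm 1 with $T=\lfloor3k/(\alpha\epsilon^2)\rfloor+1$ and two changes: calibrate at level $\alpha-2^{-b}$, and round each $r_s(\psi)$ up to a multiple of $2^{-b}$.

The rounded values dominate the true ones and have weighted mean at most $\alpha$. The coverage proof in Appendix A therefore still applies. Comparing $\delta_s$ with $(1-\epsilon)\delta^*$ in place of $\delta^*$ gives $S(R)\le S^*+2\epsilon$.

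After rounding, each $w_s(\psi)$ is a dyadic rational with polynomially many bits. The same holds for $p(x|\theta)$ and $m(x)$, which can be computed by enumerating the simulator's inputs. The cutoff of $\delta_s$ is one of the ratios $p_s(x)/m(x)$. Both the cutoff and the randomization probability are rationals of polynomial length, and nested loops over $x$ and $\psi$ find them.

We never store a table of weights. Whenever $w_s(\psi)$ is needed, we recompute it from $r_1(\psi),\dots,r_{s-1}(\psi)$. The recursion has depth $O(T)$, and each call stores polynomially many bits. Hence $\zeta(x,\phi)$ is computable in polynomial space, and so is $S(R)$ to any polynomial number of bits. Since $S^*\le S(R)\le S^*+2\epsilon$, rescaling $\epsilon$ completes the proof. ∎

**Proof of Proposition 1.** Fix $\phi$ and $\gamma\in(0,\alpha/2)$, and write $\ell(x)=p(x|\phi)/m(x)$. The numerator and denominator are normalized counts of satisfying inputs of circuits. Approximate counting with an NP oracle [6, 28] returns an estimate $\hat\ell$ in time polynomial in the circuit size and $1/\gamma$. For each $x$, the event

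$$\mathcal G=\{e^{-\gamma}\ell\le\hat\ell\le e^\gamma\ell\}$$

has probability at least $1-\gamma$.

Compute $\hat\ell$, with independent random bits, for the data and for $M$ simulations at $\phi$. Break ties at random, and exclude $\phi$ if the rank of the data from below is at most $\alpha(M+1)$. Exchangeability gives validity. Tie-breaking probabilities can be rounded in favor of inclusion at a cost of at most $\gamma$ in power.

Let $\hat\delta$ be the randomized test that rejects for small $\hat\ell$ and has size $\alpha-\gamma$, with cutoff $c$. We have $c>0$, because $\mathbb P_\phi(\hat\ell=0)\le\gamma<\alpha-\gamma$. Use the same tie-breaking variable for the data in both tests. By Hoeffding's inequality, for $M$ polynomial in $1/\gamma$, the rank test rejects with probability at least $1-\gamma$ whenever $\hat\delta$ does.

Let $\delta^*$ be the most powerful level-$\alpha$ test against $m$, and put $\mu=e^{-2\gamma}(1-2\gamma/\alpha)$. Since $(\hat\delta-\mu\delta^*)(c-\hat\ell)\ge0$,

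$$c\,\mathbb E_m\big[(\hat\delta-\mu\delta^*)\mathbb I_{\mathcal G}\big]\ge\mathbb E_m\big[(\hat\delta-\mu\delta^*)\hat\ell\,\mathbb I_{\mathcal G}\big]\ge e^{-\gamma}(\alpha-2\gamma)-\mu e^\gamma\alpha=0.$$

Thus $\mathbb E_m\hat\delta\ge\mu\,\mathbb E_m\delta^*-\gamma$, and the rank test loses at most $O(\gamma/\alpha)$ in power. Take $\gamma$ to be a small multiple of $\alpha\epsilon$ and average over $\phi$. ∎

## References

[1] N. Dalmasso, L. Masserano, D. Zhao, R. Izbicki and A. B. Lee. Likelihood-free frequentist inference: bridging classical statistics and machine learning for reliable simulator-based inference. *Electron. J. Stat.* 18 (2024). arXiv:2107.03920.

[2] R. D. Cousins and L. Wasserman. PHYSTAT informal review: marginalizing versus profiling of nuisance parameters. arXiv:2404.17180 (2024).

[3] J. W. Pratt. Length of confidence intervals. *J. Amer. Statist. Assoc.* 56 (1961).

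[4] R. L. Berger and D. D. Boos. P values maximized over a confidence set for the nuisance parameter. *J. Amer. Statist. Assoc.* 89 (1994).

[5] R. Beran. Prepivoting test statistics: a bootstrap view of asymptotic refinements. *J. Amer. Statist. Assoc.* 83 (1988).

[6] M. Jerrum, L. Valiant and V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theoret. Comput. Sci.* 43 (1986).

[7] L. Stockmeyer and A. Meyer. Word problems requiring exponential time. *STOC* (1973).

[8] C. Lund, L. Fortnow, H. Karloff and N. Nisan. Algebraic methods for interactive proof systems. *J. ACM* 39 (1992).

[9] A. Shamir. IP = PSPACE. *J. ACM* 39 (1992).

[10] A. Shen. IP = PSPACE: simplified proof. *J. ACM* 39 (1992).

[11] C.-S. Chuang and T. L. Lai. Hybrid resampling methods for confidence intervals. *Statist. Sinica* 10 (2000).

[12] M. A. Acero et al. (NOvA Collaboration). The profiled Feldman–Cousins technique for confidence interval construction in the presence of nuisance parameters. arXiv:2207.14353 (2022).

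[13] J.-M. Dufour. Monte Carlo tests with nuisance parameters: a general approach to finite-sample inference and nonstandard asymptotics. *J. Econometrics* 133 (2006).

[14] R. Zhao. Naive and honest critical values for simulation-based tests with nuisance parameters. arXiv:2612.03703 (2026).

[15] P. Assheton. Likelihood-free inference with nuisance parameters through normalizing flows. arXiv:2609.10534 (2026).

[16] J. Carzon, L. Masserano, J. D. Ingram, A. Shen et al. Trustworthy scientific inference with generative models. arXiv:2508.02602 (2025).

[17] O. Krafft and H. Witting. Optimale Tests und ungünstigste Verteilungen. *Z. Wahrsch. Verw. Gebiete* 7 (1967).

[18] G. Elliott, U. K. Müller and M. W. Watson. Nearly optimal tests when a nuisance parameter is present under the null hypothesis. *Econometrica* 83 (2015).

[19] A. Aradillas Fernández, J. Blanchet, J. L. Montiel Olea, C. Qiu, J. Stoye and L. Tan. Approximate least-favorable distributions and nearly optimal tests via stochastic mirror descent. Preprint (2025).

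[20] Y. Freund and R. E. Schapire. Adaptive game playing using multiplicative weights. *Games Econom. Behav.* 29 (1999).

[21] F. Kuhn, T. Moscibroda and R. Wattenhofer. Local computation: lower and upper bounds. *J. ACM* 63 (2016).

[22] T. Ito, H. Kobayashi and K. Matsumoto. Oracularization and two-prover one-round interactive proofs against nonlocal strategies. *CCC* (2009).

[23] T. Ito. Polynomial-space approximation of no-signaling provers. *ICALP* (2010).

[24] H. Kobayashi, F. Le Gall and H. Nishimura. Generalized quantum Arthur–Merlin games. *SIAM J. Comput.* 48 (2019).

[25] R. Jain, S. Upadhyay and J. Watrous. Two-message quantum interactive proofs are in PSPACE. *FOCS* (2009).

[26] L. Babai, L. Fortnow, N. Nisan and A. Wigderson. BPP has subexponential time simulations unless EXPTIME has publishable proofs. *Comput. Complexity* 3 (1993).

[27] E. Allender, H. Buhrman, M. Koucký, D. van Melkebeek and D. Ronneburger. Power from random strings. *SIAM J. Comput.* 35 (2006).

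[28] L. Stockmeyer. The complexity of approximate counting. *STOC* (1983).
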